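# Learning Maximally Discriminative Slices in Polynomial Time for All Sub-Gaussian Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Sliced-Wasserstein distances use a distribution of slices fitted to the data. PAC-Bayesian bounds say when a fitted distribution generalizes, but not whether a good one can be found. The search over slices is non-convex, and general-purpose methods either stop at a stationary point or take time exponential in the dimension $d$. We show that a tail condition alone makes the problem tractable. We prove three results: i) for arbitrary sub-Gaussian measures, one can learn an efficiently samplable prior under which every slice is imitated by a posterior of Kullback-Leibler cost $O(\log d)$; ii) consequently, a distribution of slices that is globally optimal to any fixed accuracy can be learned in polynomial time; iii) under the weaker Bernstein moment condition, this is impossible unless the randomized exponential time hypothesis fails.

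## 1. Introduction

The Wasserstein distance is expensive to compute and to estimate in high dimension. The Sliced-Wasserstein distance (SW) avoids both costs by averaging over one-dimensional projections, or *slices* (Rabin et al., 2012). A uniformly random slice, however, sees little of the difference between two high-dimensional measures. *Adaptive* variants therefore learn the distribution $\rho$ of the slices from data (Deshpande et al., 2019; Nguyen et al., 2021).

Ohana et al. (2023) asked whether a distribution of slices learned from samples can be guaranteed to discriminate well between the underlying measures $\mu$ and $\nu$. They derived PAC-Bayesian generalization bounds for bounded, sub-Gaussian and Bernstein-type measures, and maximized these bounds by gradient ascent. Such bounds validate a good $\rho$ once it has been found. They leave open whether it can be found, which is the computational problem of projection pursuit (Friedman & Tukey, 1974).

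We solve this problem for sub-Gaussian measures. For every fixed $\varepsilon>0$ and all $\sigma$-sub-Gaussian $\mu,\nu$ on $\mathbb R^d$, we learn in time polynomial in $d$ a distribution $\hat\rho$ such that
$$\mathrm{SW}_1(\mu,\nu;\hat\rho)\ \ge\ \sup_\rho \mathrm{SW}_1(\mu,\nu;\rho)-\varepsilon\sigma .$$
No independence, symmetry, convexity or low-dimensional structure is assumed. The measures may be discrete or have exponentially many modes. We also show that the guarantee cannot be extended to the Bernstein condition. The two unbounded settings of Ohana et al. thus have similar generalization bounds but different computational complexity.

The proof has three steps. First, sub-Gaussian vectors satisfy a Taylor formula whose remainder involves a *bounded* random matrix. Second, iterating this formula shows that the moments of a projection are controlled by bounded quadratic functions of the slice, which a semidefinite program can find. Third, the values of these functions at an unknown slice can be learned from $O(\log d)$ nats of information. A PAC-Bayesian change of measure then shows that guessing this information succeeds with inverse-polynomial probability.

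Section 2 gives the background. Section 3 states the guarantees and the hardness result, and Section 4 describes the procedure. Proofs are in the appendix.

**Notations.** Throughout, $d\ge2$, $\mathbb S^{d-1}$ is the unit sphere, and $G$ is a standard Gaussian vector. For $X\sim\mu$, $\theta_\sharp\mu$ is the law of $\langle\theta,X\rangle$. The empirical measure of $n$ independent samples from $\mu$ is $\mu_n$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The letter $C$ denotes universal constants that may change between occurrences. Running times count operations on real numbers, with Gaussian sampling and polynomial-cost eigendecomposition as primitives.

## 2. Background

### 2.1. Adaptive Sliced-Wasserstein Distances

Let $\mathrm W_p$ be the Wasserstein distance of order $p$. For a probability measure $\rho$ on $\mathbb S^{d-1}$, set
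$$\mathrm{SW}_1(\mu,\nu;\rho)=\int \mathrm W_1(\theta_\sharp\mu,\theta_\sharp\nu)\,\mathrm d\rho(\theta).$$
The supremum over $\rho$ is attained at a Dirac measure and is denoted by $\mathrm{maxSW}_1(\mu,\nu)$.

**Statistical properties.** Boedihardjo (2024, Theorem 1.1) proved that
$$\mathbb E\,\mathrm{maxSW}_1(\mu_n,\mu)\le Cn^{-1/2}\big(\mathbb E\|X\|^3\big)^{1/3}. \tag{1}$$
For sub-Gaussian data, $O(d/\varepsilon^2)$ samples therefore suffice if computation is unrestricted.

**Computing the best slice.** Nietert et al. (2022) prove convergence of a subgradient method to stationarity, and analyze a global method whose cost is exponential in $d$. Paty & Cuturi (2019) replace the problem by a convex relaxation, which has a different value. Wang et al. (2024) prove NP-hardness for a kernel version. Niles-Weed & Rigollet (2022) and Mukherjee et al. (2023) analyze the global maximizer statistically, and the latter ask for an efficient algorithm to find it.

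Efficient methods are known for related problems with more structure. Examples are data with an independent Gaussian component (Tan & Vershynin, 2018; Goyal & Shetty, 2019) and classification with Gaussian inputs (Diakonikolas et al., 2021). Under sub-Gaussianity alone, the closest result is that of Diakonikolas et al. (2025), who give efficient certificates for the moment bounds $\mathbb E\langle\theta,X\rangle^{2j}\le(C\sigma^2j)^j$. These certificates neither locate a maximizing slice nor approximate its value to arbitrary accuracy.

### 2.2. Tail Conditions

**Definition 1.** A random vector $X$, or its law, is *$\sigma$-sub-Gaussian* if $\mathbb E\exp(\langle\theta,X\rangle^2/\sigma^2)\le2$ for all $\theta\in\mathbb S^{d-1}$. It satisfies the *$(\sigma^2,b)$-Bernstein condition* if $\mathbb E|\langle\theta,X\rangle|^j\le\sigma^2j!\,b^{j-2}/2$ for all $\theta\in\mathbb S^{d-1}$ and all integers $j\ge2$.

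We allow a nonzero mean. A measure with variance proxy $\sigma^2$ in the sense of Ohana et al. is $2\sigma$-sub-Gaussian. The smallest sub-Gaussian parameter is a norm on random vectors, and mixtures of $\sigma$-sub-Gaussian laws are $\sigma$-sub-Gaussian. We use the following strengthening of Talagrand's comparison theorem.

**Theorem 1** (van Handel, 2025). *If $X$ is centered and $1$-sub-Gaussian, then $\mathbb Ef(X)\le\mathbb Ef(CG)$ for every convex $f:\mathbb R^d\to\mathbb R$.*

### 2.3. PAC-Bayesian Theory

Given a prior $\rho_0$ and $\lambda>0$, the PAC-SW procedure of Ohana et al. seeks to maximize
$$\rho\ \mapsto\ \mathrm{SW}_1(\mu_n,\nu_n;\rho)-\mathrm{KL}(\rho\|\rho_0)/\lambda. \tag{2}$$
The unrestricted maximizer is the Gibbs posterior, whose density with respect to $\rho_0$ is proportional to $\exp(\lambda\mathrm W_1(\theta_\sharp\mu_n,\theta_\sharp\nu_n))$.

We also use a standard consequence of the data-processing inequality: for every event $S$,
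$$\rho(S)\ge\tfrac12\quad\Longrightarrow\quad\rho_0(S)\ge\tfrac14e^{-2\mathrm{KL}(\rho\|\rho_0)}. \tag{3}$$

## 3. Computational Guarantees for Adaptive Sliced-Wasserstein Distances

### 3.1. A Prior That Covers Every Slice

Our first theorem concerns the projections themselves and does not depend on the objective to be optimized.

**Theorem 2.** *Let $\varepsilon\in(0,1)$ and let $\mu^1,\dots,\mu^m$ be $1$-sub-Gaussian measures on $\mathbb R^d$. Given $n=\lceil m^3e^{C/\varepsilon^4}d^{C/\varepsilon^2}\rceil$ samples from each, Algorithm 1 defines a prior $\rho_0$ that can be sampled in time polynomial in $n$. With probability at least $0.99$ over the data, for every $u\in\mathbb S^{d-1}$ there is a distribution $\rho_u$ such that*
$$\mathrm{KL}(\rho_u\|\rho_0)\le\kappa:=m^2e^{C/\varepsilon^4}\log d,\qquad \int\max_{l\le m}\mathrm W_1(\theta_\sharp\mu^l,u_\sharp\mu^l)\,\mathrm d\rho_u(\theta)\le\varepsilon .$$

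**Link with PAC-Bayesian theory.** By (3), the divergence in Theorem 2 bounds a running time. For any fixed $u$, a list of $N=\lceil40e^{2\kappa}\rceil$ independent draws from $\rho_0$ contains, with probability at least $0.99$, a slice $\theta$ such that
$$\max_{l\le m}\mathrm W_1(\theta_\sharp\mu^l,u_\sharp\mu^l)\le2\varepsilon. \tag{4}$$
For fixed $m$ and $\varepsilon$, this list has polynomial size. The slice $\theta$ need not be close to $u$; only its projections are.

The uniform prior has no such property. When $\mu$ and $\nu$ are Gaussians differing by a unit translation, $\mathrm{SW}_1(\mu,\nu;\rho)\le C\sqrt{(1+\mathrm{KL}(\rho\|\rho_0))/d}$ for uniform $\rho_0$. A discriminative posterior then costs order $d$ nats.

### 3.2. Application to Sub-Gaussian Measures

**Theorem 3.** *Let $\mu,\nu$ be $\sigma$-sub-Gaussian, with $\sigma$ known, and let $\varepsilon\in(0,1)$. Algorithm 2 uses at most $e^{C/\varepsilon^4}d^{C/\varepsilon^2}$ samples and runs in time $d^{\exp(C/\varepsilon^4)}$. With probability at least $0.9$, it returns a finitely supported $\hat\rho$ such that*
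$$\mathrm{SW}_1(\mu,\nu;\hat\rho)\ge\mathrm{maxSW}_1(\mu,\nu)-\varepsilon\sigma,\qquad \big|\mathrm{SW}_1(\mu_n,\nu_n;\hat\rho)-\mathrm{SW}_1(\mu,\nu;\hat\rho)\big|\le\varepsilon\sigma .$$

Theorem 2 also covers all orders $p$ and projections of any fixed dimension.

**Corollary 1.** *Fix $p\ge1$, an integer $r\ge1$ and $\varepsilon>0$. Given samples from $1$-sub-Gaussian $\mu,\nu$ on $\mathbb R^d$, $d\ge r$, one can find in time polynomial in $d$, with probability at least $0.9$, an $r\times d$ matrix $\hat V$ with orthonormal rows such that*
$$\mathrm W_p(\hat V_\sharp\mu,\hat V_\sharp\nu)\ge\max_{VV^\top=I_r}\mathrm W_p(V_\sharp\mu,V_\sharp\nu)-\varepsilon .$$

**Discussion.** The scale of the error matters. For measures in a ball of radius $R$, error $\varepsilon R$ is easy to obtain: by (1), one can search the span of $O(\varepsilon^{-2})$ samples. For isotropic data, however, $R\ge\sqrt d$, and that guarantee is vacuous. Theorem 3 works at the scale $\sigma$ of a single projection.

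The exponent in our running time is very large, so the result establishes tractability without supplying a practical method. Some growth of the exponent as $\varepsilon\to0$ is to be expected from statistical query lower bounds (Diakonikolas et al., 2017; Niles-Weed & Rigollet, 2022).

### 3.3. Hardness for Measures with Bernstein Moment Conditions

The randomized exponential time hypothesis implies that 3-SAT formulas with $\ell$ clauses cannot be decided with bounded error in time $2^{o(\ell)}$.

**Theorem 4.** *Assume this hypothesis and fix $\alpha\in(0,1)$. No algorithm running in time $d^{(\log d)^{1-\alpha}}$ can, given samples from arbitrary $\mu,\nu$ satisfying the $(1,1)$-Bernstein condition, return with probability at least $0.9$ a finitely supported $\hat\rho$ such that*
$$\mathrm{SW}_1(\mu,\nu;\hat\rho)\ge\mathrm{maxSW}_1(\mu,\nu)-1/20.$$
*This holds even when $\nu$ is the Gaussian with the same mean and covariance as $\mu$.*

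## 4. Learning the Prior and Optimizing the Bound

The construction rests on the following formula.

**Proposition 1** (Taylor formula with bounded remainder). *There is a universal $C_0\ge1$ with the following property. Let $X$ be $1$-sub-Gaussian, let $h\in[-1,1]$ be a random variable on the same probability space, and let $k\ge2$. There are jointly distributed $Y$ and $\tau$, where $Y$ is $C_0$-sub-Gaussian and $\tau$ is a symmetric matrix with $\|\tau\|\le C_0$, such that*
$$\mathbb E[h\,f(X)]=\mathbb E\langle\tau,\nabla^2f(Y)\rangle$$
*for every polynomial $f$ of degree at most $k$ with $f(0)=0$ and $\nabla f(0)=0$.*

The usual Taylor formula has a multiple of $XX^\top$ in place of $\tau$, and the norm of that matrix is typically of order $d$.

**Quadratic tests.** To treat linear and quadratic functions together, put
$$\bar\theta=(1,\theta)/\sqrt2,\qquad U_\theta=\bar\theta\bar\theta^\top,$$
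with coordinates indexed by $0,\dots,d$. Let $\mathcal D$ be the set of positive semidefinite $(d+1)\times(d+1)$ matrices of trace one.

**Definition 2.** A *test* is a quadratic form $K(M)=\sum_i\langle A_i,M\rangle^2$ on symmetric $(d+1)\times(d+1)$ matrices, where the $A_i$ are symmetric and $\sum_iA_i^2\preceq I$.

The matrix $\sum_iA_i^2$ is a contraction of the tensor $\sum_iA_i\otimes A_i$, so it depends only on $K$, and linearly. Tests therefore form a convex set described by semidefinite constraints. If $A$ is a random symmetric matrix with $\|A\|\le1$, then $M\mapsto\mathbb E\langle A,M\rangle^2$ is a test.

Let $\mathcal S_k$ be the cone of functions on $\mathbb S^{d-1}$ that are sums of squares of polynomials of degree at most $k$.

**Proposition 2.** *Let $X,h,k$ be as in Proposition 1, let $0\le j\le k$, and let $D\in\mathcal D$. There are a number $c$ and a test $K$ such that, as a function of $\theta$,*
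$$e^{Ck^2}K(U_\theta-D)-\big(\mathbb E[h\langle\theta,X\rangle^j]-c\big)^2\ \in\ \mathcal S_k .$$

In particular, all slices for which $K(U_\theta-D)$ is small have nearly the same $j$-th moment. The proof does not construct $K$ efficiently, but the conclusion can be searched for directly.

Let $P(\theta)\in\mathbb R^{mk}$ list the moments of orders $1,\dots,k$ of $\theta_\sharp\mu^1,\dots,\theta_\sharp\mu^m$, and let $\hat P(\theta)$ be its empirical version. For $D\in\mathcal D$, consider the problem
$$\text{find a test }K\text{ and }c\in\mathbb R^{mk}\text{ such that}\quad \eta+L\,K(U_\theta-D)-\|\hat P(\theta)-c\|^2\in\mathcal S_k. \tag{5}$$
Appendix A2.3 shows that (5) is a feasible semidefinite program. The parameters are
$$k=\lceil C_1/\varepsilon^2\rceil,\qquad L=me^{C_2k^2},\qquad\eta=m^{-2}e^{-C_3k^2},\qquad T=\lceil\eta^{-2}\log(d+1)\rceil,$$
where $C_1,C_2,C_3$ are sufficiently large universal constants, chosen in that order.

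> **Algorithm 1: one draw from the prior $\rho_0$.**
>
> 1. Set $H_0=0$. For $t=0,\dots,T-1$:
>    - Set $D_t=e^{H_t}/\operatorname{tr}e^{H_t}$, and solve (5) at $D_t$ to obtain $K_t$.
>    - Let $\Pi_t$ project onto two leading eigenvectors of $D_t$, and write
>    $$K_t^+(M):=\tfrac13\Big(K_t(M)+M_{00}^2+\tfrac12\|\Pi_tM\Pi_t\|_F^2\Big)=\sum_i\langle A_{t,i},M\rangle^2 .$$
>    - Draw a standard Gaussian vector $y_t$, and set $H_{t+1}=H_t+\eta\sum_iy_{t,i}A_{t,i}$.
> 2. Choose $t$ uniformly in $\{0,\dots,T-1\}$ and diagonalize $D_t=\sum_a\lambda_ae_ae_a^\top$.
> 3. Set $z=\sum_a\pm\sqrt{\lambda_a}\,e_a$ with independent uniform signs. Replace $z$ by $-z$ if $z_0<0$.
> 4. Return $(z_1,\dots,z_d)$, normalized to unit length.

We fix deterministic rules for all choices not declared random. If the solver fails or the last vector is zero, the algorithm returns a fixed slice.

> **Algorithm 2: PAC-SW with a learned prior.**
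>
> 1. Rescale the data so that $\sigma=1$, and put $\varepsilon'=\varepsilon/8$.
> 2. Draw $N=\lceil40e^{2\kappa}\rceil$ slices with Algorithm 1, applied to $(\mu,\nu)$ at accuracy $\varepsilon'$.
> 3. Return the maximizer of (2) for the uniform prior on these $N$ draws, with $\lambda=(\log N)/\varepsilon'$.

**Related techniques.** The proof of Proposition 1 uses a Gaussian coupling from the work of Hua et al. (2026) on Talagrand's convexity problem, and a Stein kernel constructed as in Chatterjee (2009). Lemma A1 below is a form of the theorem of Diakonikolas et al. (2025). The update of $D_t$ is the matrix multiplicative weights rule (Arora & Kale, 2007), here driven by noise. Entropy budgets of order $\log d$ also underlie the quasi-polynomial algorithms of Brandão et al. (2011) and the online learning of quantum states (Aaronson et al., 2018). Gaussian guesses with inverse-polynomial success probability are used for tensor decomposition by Ma et al. (2016).

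## 5. Conclusion

Sub-Gaussian tails suffice to learn, in polynomial time, a distribution of slices that generalizes and is globally optimal to any fixed accuracy. Under the randomized exponential time hypothesis, Bernstein moments do not. Two questions remain open. The first is whether the running time can be reduced to $d^{\mathrm{poly}(1/\varepsilon)}$. The second is what happens for intermediate tails $\exp(-t^\beta)$ with $1<\beta<2$.

## A1. Preliminaries

### A1.1. Sums of Squares on the Sphere

Let $\phi_1,\dots,\phi_J$ be an orthonormal basis of the polynomial functions of degree at most $k$, for the uniform probability measure on $\mathbb S^{d-1}$. Here $J\le(d+1)^k$. The elements of $\mathcal S_k$ are the functions $\phi^\top Z\phi$ with $Z\succeq0$.

The mean of $\phi^\top Z\phi$ is $\operatorname{tr}Z$, so $\mathcal S_k$ is closed. Rotation invariance gives $\sum_a\phi_a^2=J$. Hence the constant $1$ has Gram matrix $I/J$ and is interior to $\mathcal S_k$ among polynomial functions of degree at most $2k$.

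A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on these functions that is nonnegative on $\mathcal S_k$ and satisfies $\tilde{\mathbb E}1=1$. By separation, $F\in\mathcal S_k$ if and only if $\tilde{\mathbb E}F\ge0$ for every pseudo-expectation. Below, $\tilde{\mathbb E}$ always acts on the variable $\theta$.

Let $(Q,R)$ be a pair of random polynomials with square-integrable coefficients, of degrees at most $k_1$ and $k_2$, where $k_1+k_2\le k$. With an independent copy $(Q',R')$, Lagrange's identity gives
$$\mathbb EQ^2\,\mathbb ER^2-(\mathbb EQR)^2=\tfrac12\mathbb E(QR'-Q'R)^2\in\mathcal S_k. \tag{A1}$$
The same identity for finite sums shows that $\|M\|_F^2-\langle M,\theta^{\otimes j}\rangle^2\in\mathcal S_k$ for every tensor $M$ of order $j\le k$.

**Lemma A1.** *If $Y$ is $1$-sub-Gaussian and $Q$ is a fixed polynomial with $\deg Q+j\le k$, then $\mathbb E\,\tilde{\mathbb E}[Q^2\langle\theta,Y\rangle^{2j}]\le(Ck)^k\,\tilde{\mathbb E}Q^2$.*

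*Proof.* Assume $j\ge1$. The function $f(x)=\tilde{\mathbb E}[Q^2\langle\theta,x\rangle^{2j}]$ is convex, because its second derivative in direction $v$ is
$$2j(2j-1)\,\tilde{\mathbb E}\big[(Q\langle\theta,x\rangle^{j-1}\langle\theta,v\rangle)^2\big]\ge0.$$
It is also even, so we may center $Y$ by multiplying it by an independent uniform sign. Theorem 1 gives $\mathbb Ef(Y)\le\mathbb Ef(CG)=C^{2j}(2j-1)!!\,\tilde{\mathbb E}Q^2$. ∎

### A1.2. From Moments to the Wasserstein Distance

**Lemma A2.** *If two $1$-sub-Gaussian laws on $\mathbb R$ have moments of orders $1,\dots,k$ that differ by at most $\delta$, then their $\mathrm W_1$ distance is at most $C/\sqrt k+C^k\delta$.*

*Proof.* Let $f$ be $1$-Lipschitz with $f(0)=0$, and put $R=4\sqrt k$. Jackson's theorem gives a polynomial $Q$ of degree at most $k$ with $|f-Q|\le CR/k$ on $[-R,R]$. In particular, $|Q|\le CR$ there.

The classical growth bounds for polynomials give $|Q(x)|\le CR(2|x|/R)^k$ for real $|x|\ge R$, and $|Q(z)|\le CR\,3^k$ for complex $|z|\le R$. By Cauchy's estimate, all coefficients of $Q$ are at most $CR\,3^k$ in absolute value.

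If $\zeta$ has either law, then $\mathbb E|\zeta|^k\le(2\,k!)^{1/2}\le2k^{k/2}$. Thus
$$\mathbb E|f(\zeta)-Q(\zeta)|\le CR/k+CR\,2^{-k}\le C/\sqrt k.$$
The two expectations of $Q$ differ by at most $C^k\delta$. Kantorovich–Rubinstein duality concludes the proof. ∎

### A1.3. A Gaussian Coupling

The next lemma is the coupling credited in Section 4. We include a proof of the form we need.

**Lemma A3.** *Let $X_0$ be centered and finitely supported, with $\mathbb Ef(2X_0)\le\mathbb Ef(G)$ for every convex $f$. Then $X_0$ and $G$ can be coupled so that $\mathbb E[G\mid X_0]=X_0$ and the conditional law of $G$ given $X_0$ has a log-concave density with respect to the standard Gaussian measure.*

*Proof.* Let $X_0$ take the values $x_i$ with probabilities $p_i>0$. For $a_i\in\mathbb R$ and $b_i\in\mathbb R^d$, define the smooth function
$$\Psi(a,b)=\mathbb E\log\sum_ie^{a_i+\langle b_i,G\rangle}-\sum_ip_i\big(a_i+\langle b_i,x_i\rangle\big).$$
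Since $X_0$ and $G$ are centered, $\Psi$ is invariant under a common translation of all pairs $(a_i,b_i)$. We may therefore restrict it to the subspace where $\sum p_ia_i=0$ and $\sum p_ib_i=0$.

On this subspace, $f(x)=\max_i(a_i+\langle b_i,x\rangle)$ is nonnegative, and it vanishes identically only if $(a,b)=0$. Moreover,
$$\sum_ip_i\big(a_i+\langle b_i,x_i\rangle\big)=\tfrac12\sum_ip_i\big(a_i+\langle b_i,2x_i\rangle\big)\le\tfrac12\mathbb Ef(2X_0)\le\tfrac12\mathbb Ef(G).$$
Hence $\Psi\ge\frac12\mathbb Ef(G)$. This lower bound is continuous and positively homogeneous in $(a,b)$, and positive away from zero. So $\Psi$ attains its minimum.

At a minimizer, set $w_i(x)=e^{a_i+\langle b_i,x\rangle}/\sum_le^{a_l+\langle b_l,x\rangle}$. The equations $\nabla\Psi=0$ read
$$\mathbb Ew_i(G)=p_i,\qquad\mathbb E[Gw_i(G)]=p_ix_i .$$
Given $G$, choose $X_0=x_i$ with probability $w_i(G)$. The conditional law of $G$ given $X_0=x_i$ has mean $x_i$ and relative density $w_i/p_i$, which is log-concave. ∎

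## A2. Postponed Proofs

### A2.1. Proof of Proposition 1

A sum of a bounded number of expressions $\mathbb E\langle\tau,\nabla^2f(Y)\rangle$ has the same form, with larger universal constants: choose one summand uniformly at random and rescale $\tau$. An integral over $t\in[0,1]$ is absorbed by choosing $t$ uniformly.

*Removing the weight.* Let $X^h$ have the law of $X$ reweighted by $(2+h)/\mathbb E(2+h)$. This weight is at most $3$, so Jensen's inequality gives $\mathbb E\exp(\langle\theta,X^h\rangle^2/4)\le6^{1/4}<2$. Also,
$$\mathbb E[hf(X)]=\mathbb E(2+h)\,\mathbb Ef(X^h)-2\,\mathbb Ef(X).$$
It therefore suffices to treat $h=1$ and a $2$-sub-Gaussian $X$.

*Reduction to finite support.* The expectation of an integrable finite-dimensional random vector is a finite convex combination of its values. Apply this fact to the monomials in $X$ of degree at most $k$, together with the variables $\exp(\langle\theta,X\rangle^2/4)$ for $\theta$ in a finite $1/2$-net of the sphere.

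We obtain a finitely supported law with the same moments up to order $k$, whose projections along the net are $2$-sub-Gaussian. The sub-Gaussian norm of $\langle\theta,X\rangle$ is a seminorm in $\theta$, so this law is $4$-sub-Gaussian. We replace $X$ by a vector with this law.

*A bounded Stein kernel.* Put $\bar x=\mathbb EX$, so that $\|\bar x\|\le C$. By Theorem 1, there is a universal $s>0$ such that $X_0=(X-\bar x)/s$ satisfies the assumption of Lemma A3.

Caffarelli's theorem (2000) states that a probability measure with log-concave density relative to the standard Gaussian is its image under a $1$-Lipschitz map. We can thus realize the coupling as $G=\Gamma(G')$, where $G'$ is a standard Gaussian vector independent of $X_0$, and the $1$-Lipschitz map $\Gamma$ depends on $X_0$. The vector $Z=G-X_0$ is centered conditionally on $X_0$.

Let $G'_v=vG'+\sqrt{1-v^2}\,G''$, where $G''$ is an independent standard Gaussian vector and $v$ is independent and uniform on $[0,1]$. The Gaussian covariance identity is
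$$\operatorname{Cov}\big(a(G'),b(G')\big)=\mathbb E\langle\nabla a(G'_v),\nabla b(G')\rangle .$$
Set $X_t=X+tsZ$. Apply the identity conditionally on $X_0$ to the pairs $(Z_l,\partial_lf(X_t))$, and sum over $l$. This gives
$$\frac{\mathrm d}{\mathrm dt}\mathbb Ef(X_t)=s\,\mathbb E\langle Z,\nabla f(X_t)\rangle=ts^2\,\mathbb E\langle\tau_0,\nabla^2f(X_t)\rangle, \tag{A2}$$
where $\tau_0$ is the symmetric part of $\nabla\Gamma(G'_v)\nabla\Gamma(G')^\top$. In particular, $\|\tau_0\|\le1$. The vector $X_t=(1-t)X+t(\bar x+sG)$ is $C$-sub-Gaussian.

*Assembling the formula.* Move from $0$ to $\bar x$ by the usual Taylor formula, from $\bar x$ to $\bar x+sG$ by Gaussian integration by parts, and from $\bar x+sG=X_1$ back to $X$ by (A2). We obtain
$$\mathbb Ef(X)=\int_0^1\Big[(1-t)\langle\bar x\bar x^\top,\nabla^2f(t\bar x)\rangle+ts^2\,\mathbb E\langle I,\nabla^2f(\bar x+tsG)\rangle-ts^2\,\mathbb E\langle\tau_0,\nabla^2f(X_t)\rangle\Big]\mathrm dt .$$
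Each of the three terms has the required form, with a matrix and a vector that do not depend on $f$. ∎

### A2.2. Proof of Proposition 2

Write $F(\theta)=\mathbb E[h\langle\theta,X\rangle^j]$. We prove by induction on $j$, simultaneously for all pairs $(X,h)$, that there are $c$ and a test $K$ such that
$$\tilde{\mathbb E}(F-c)^2\le L_j\,\tilde{\mathbb E}K(U_\theta-D)\quad\text{for every pseudo-expectation }\tilde{\mathbb E}. \tag{A3}$$

For $j=0$, $F$ is constant, and we take $L_0=1$. For $j=1$, put $v=\mathbb E[hX]$, so that $\|v\|\le1$. Then $F(\theta)=\langle A,U_\theta\rangle$ for $A=\begin{pmatrix}0&v^\top\\v&0\end{pmatrix}$. We take $c=\langle A,D\rangle$, $K=\langle A,\cdot\rangle^2$ and $L_1=1$.

For $j\ge2$, apply Proposition 1 to the polynomials $x\mapsto\langle\theta,x\rangle^j$. Let $A$ be the block-diagonal matrix $0\oplus(\tau/C_0)$, and let $Y'=Y/C_0$. Then $\|A\|\le1$, the vector $Y'$ is $1$-sub-Gaussian, and
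$$F(\theta)=B_j\,\mathbb E\big[\langle A,U_\theta\rangle\langle\theta,Y'\rangle^{j-2}\big],\qquad B_j=2j(j-1)C_0^{j-1}.$$
Write $\langle A,U_\theta\rangle=h'+Q_A(\theta)$, where $h'=\langle A,D\rangle$ and $Q_A(\theta)=\langle A,U_\theta-D\rangle$. This splits $F$ as $B_j(F_1+F_2)$, with
$$F_1=\mathbb E\big[h'\langle\theta,Y'\rangle^{j-2}\big],\qquad F_2=\mathbb E\big[Q_A\langle\theta,Y'\rangle^{j-2}\big].$$

The weight $h'$ lies in $[-1,1]$ and does not depend on $\theta$. The induction hypothesis therefore applies to $F_1$, and gives a number $c_1$ and a test $K_1$.

For $F_2$, apply (A1), and then Lemma A1 for each fixed $A$ with an independent copy of $Y'$:
$$\tilde{\mathbb E}F_2^2\le\tilde{\mathbb E}\Big[\mathbb EQ_A^2\cdot\mathbb E\langle\theta,Y'\rangle^{2j-4}\Big]\le(Ck)^k\,\tilde{\mathbb E}K_2(U_\theta-D),$$
where $K_2=\mathbb E\langle A,\cdot\rangle^2$ is a test.

Thus (A3) holds with $c=B_jc_1$, with $K$ a convex combination of $K_1$ and $K_2$, and with
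$$L_j=2B_j^2\big(L_{j-2}+(Ck)^k\big).$$
Neither $c$ nor $K$ depends on $\tilde{\mathbb E}$. Since $B_j\le e^{Ck}$, we have $L_j\le e^{Ck^2}$ for all $j\le k$. The duality in Appendix A1.1 finishes the proof. ∎

### A2.3. Proof of Theorem 2

**Step 1: the programs are feasible.** Let $M_{l,j}$ be the moment tensor of order $j$ of $\mu^l$, and let $\hat M_{l,j}$ be its empirical version. For $X\sim\mu^l$,
$$\mathbb E\|\hat M_{l,j}-M_{l,j}\|_F^2\le\mathbb E\|X\|^{2j}/n\le2\,j!\,d^j/n.$$
The stated sample size exceeds $800\,mk\,k!\,d^k/\eta$. By Markov's inequality, with probability at least $0.99$,
$$\sum_{l,j}\|\hat M_{l,j}-M_{l,j}\|_F^2\le\eta/4 .$$
Fix data satisfying this bound. Then $\eta/4-\|\hat P-P\|^2\in\mathcal S_k$.

Given $D\in\mathcal D$, apply Proposition 2 with $h=1$ to the $mk$ coordinates of $P$, and average the resulting tests. For $C_2$ large, this yields $c\in\mathbb R^{mk}$ and a test $K$ such that, for every $\tilde{\mathbb E}$,
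$$\tilde{\mathbb E}\|\hat P-c\|^2\le2\,\tilde{\mathbb E}\|P-c\|^2+\eta/2\le(L/2)\,\tilde{\mathbb E}K(U_\theta-D)+\eta/2 .$$
So $(K/2,c)$ solves (5), with slack $\eta/2$.

To write (5) as a semidefinite program, expand the square, replace $\|c\|^2$ by a variable $b\ge\|c\|^2$, and introduce a Gram matrix as in Appendix A1.1. The feasible set has polynomially bounded radius. Indeed, a test has trace at most $d+1$, evaluation at one slice bounds $b$ and $c$, and integration over the sphere bounds the trace of the Gram matrix.

Now add $\|M\|_F^2/(2d+4)$ to $K(M)/2$, and take $b=\|c\|^2+\eta/4$. The new test is positive definite and has $\sum_iA_i^2\preceq\frac34I$. The remaining slack adds $\eta I/(4J)$ to the Gram matrix. All inequality constraints thus hold with an inverse-polynomial margin, so the ellipsoid method finds a feasible point in time polynomial in $n$. Since $T$ is polynomial in $n$, so is the cost of Algorithm 1.

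Finally, $K_t^+$ is a test. The form $M_{00}^2$ is one. If $e_1,e_2$ are the two leading eigenvectors, then $\|\Pi_tM\Pi_t\|_F^2$ is represented by $e_1e_1^\top$, $e_2e_2^\top$ and $(e_1e_2^\top+e_2e_1^\top)/\sqrt2$, whose squares sum to $\frac32\Pi_t$.

**Step 2: the posterior.** Every test satisfies $K(xx^\top)\le\sum_i\|A_ix\|^2\le1$ for unit $x$. By convexity, $K\le1$ on $\mathcal D$. Fix $u\in\mathbb S^{d-1}$ and define
$$\xi_{t,i}=\langle A_{t,i},U_u-D_t\rangle,\qquad\Delta_t=\|\xi_t\|^2=K_t^+(U_u-D_t)\le4 .$$
Run Algorithm 1 with $y_t=\xi_t+g_t$, where the $g_t$ are independent standard Gaussian vectors, and let $\rho_u$ be the law of the output. This modified process is used only in the analysis, and all expectations below refer to it.

The chain rule and the data-processing inequality give
$$\mathrm{KL}(\rho_u\|\rho_0)\le\tfrac12\sum_{t<T}\mathbb E\Delta_t. \tag{A4}$$

Consider the potential $\Phi_t=\log\operatorname{tr}e^{H_t}-\langle U_u,H_t\rangle$. It is nonnegative, and $\Phi_0=\log(d+1)$. Put $R_t=\sum_i\xi_{t,i}A_{t,i}$. By Cauchy–Schwarz, $|x^\top R_tx|\le\|\xi_t\|\le2$ for unit $x$, so $\|R_t\|\le2$.

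For fixed symmetric $H$ and $A_i$, Lieb's concavity theorem implies (Tropp, 2012)
$$\mathbb E\operatorname{tr}\exp\Big(H+\eta\sum_ig_iA_i\Big)\le\operatorname{tr}\exp\Big(H+\frac{\eta^2}2\sum_iA_i^2\Big).$$
We combine this with Jensen's inequality, and then use the Golden–Thompson inequality and Hoeffding's lemma. Conditionally on the past,
$$\begin{aligned}\mathbb E\log\operatorname{tr}e^{H_{t+1}}&\le\log\operatorname{tr}e^{H_t+\eta R_t}+\eta^2/2\\&\le\log\operatorname{tr}e^{H_t}+\log\operatorname{tr}(D_te^{\eta R_t})+\eta^2/2\\&\le\log\operatorname{tr}e^{H_t}+\eta\langle D_t,R_t\rangle+3\eta^2 .\end{aligned}$$
Since $\langle U_u-D_t,R_t\rangle=\Delta_t$, it follows that $\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t-\eta\,\mathbb E\Delta_t+3\eta^2$. Summing over $t$,
$$\frac1T\sum_{t<T}\mathbb E\Delta_t\le\frac{\log(d+1)}{\eta T}+3\eta\le4\eta. \tag{A5}$$
By (A4), $\mathrm{KL}(\rho_u\|\rho_0)\le2\eta T\le4\eta^{-1}\log(d+1)\le\kappa$.

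**Step 3: rounding.** Condition on the trajectory and on the selected index $t$, which we drop from the notation. Order the eigenvalues of $D$ as $\lambda_1\ge\lambda_2\ge\cdots$. The three parts of $K^+$ give
$$K(U_u-D)\le3\Delta,\qquad(D_{00}-\tfrac12)^2\le3\Delta,\qquad\lambda_2^2\le6\Delta. \tag{A6}$$
The last inequality holds because $\Pi U_u\Pi$ has rank at most one, so its Frobenius distance from $\Pi D\Pi$ is at least $\lambda_2$.

The vector $z$ has norm one and $\mathbb Ezz^\top=D$. For any test $K'=\sum_i\langle A_i,\cdot\rangle^2$, averaging over the signs gives
$$\mathbb EK'(zz^\top-D)=4\sum_i\sum_{a<b}\lambda_a\lambda_b(e_a^\top A_ie_b)^2\le4\lambda_2\sum_a\lambda_a\sum_i\|A_ie_a\|^2\le4\lambda_2. \tag{A7}$$
Taking $K'(M)=M_{00}^2$, we get $\mathbb E(z_0^2-\frac12)^2\le4\lambda_2+3\Delta$.

Write $z=(\cos\omega,\theta\sin\omega)$, where $\theta$ is the output and $\omega\in[0,\pi/2]$. Then
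$$\|z-\bar\theta\|\le|\omega-\pi/4|\le2|z_0^2-\tfrac12|.$$
Consequently,
$$K(U_\theta-zz^\top)=\sum_i\big((\bar\theta+z)^\top A_i(\bar\theta-z)\big)^2\le4\|\bar\theta-z\|^2\le16(z_0^2-\tfrac12)^2,$$
where the $A_i$ now represent $K$. Together with (A6), (A7) and $\Delta\le4$, this yields
$$\mathbb EK(U_\theta-D)\le C(\lambda_2+\Delta)\le C\sqrt\Delta .$$

**Step 4: conclusion.** Elements of $\mathcal S_k$ are nonnegative on the sphere. Evaluating (5) at $\theta$ and at $u$ gives
$$\|\hat P(\theta)-\hat P(u)\|^2\le4\eta+2L\,K(U_\theta-D)+2L\,K(U_u-D).$$
Take expectations, and use Step 3, (A5), Jensen's inequality and $\|\hat P-P\|^2\le\eta/4$. We obtain
$$\int\|P(\theta)-P(u)\|^2\,\mathrm d\rho_u(\theta)\le CL\sqrt\eta .$$
By Lemma A2,
$$\int\max_l\mathrm W_1(\theta_\sharp\mu^l,u_\sharp\mu^l)\,\mathrm d\rho_u(\theta)\le\frac C{\sqrt k}+C^k\big(L\sqrt\eta\big)^{1/2}.$$
Since $L\sqrt\eta=e^{(C_2-C_3/2)k^2}$, the right-hand side is at most $\varepsilon$ for $C_1$ and $C_3$ large enough. The event on the data in Step 1 does not depend on $u$. ∎

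### A2.4. Proof of Theorem 3

Assume $\sigma=1$. Write $w(\theta)=\mathrm W_1(\theta_\sharp\mu,\theta_\sharp\nu)$, let $w_n$ be its empirical version, and let $u$ maximize $w$.

By Theorem 2 and (4), with probability at least $0.98$ one of the $N$ slices satisfies $w(\theta)\ge w(u)-4\varepsilon'$. Since $(\mathbb E\|X\|^3)^{1/3}\le C\sqrt d$, inequality (1) gives $\sup_\theta|w_n(\theta)-w(\theta)|\le\varepsilon'$ with probability at least $0.99$. This proves the second assertion.

A Dirac measure on the list has divergence at most $\log N$ from the uniform prior on the list. Optimality in (2) therefore shows that $\int w_n\,\mathrm d\hat\rho$ is at least the maximum of $w_n$ over the list, minus $\varepsilon'$. Altogether, $\int w\,\mathrm d\hat\rho\ge w(u)-7\varepsilon'$.

The running time is $N\cdot\mathrm{poly}(n)\le d^{\exp(C/\varepsilon^4)}$. ∎

### A2.5. Proof of Corollary 1

Let $\mathcal A$ be a finite $\delta$-net of $\mathbb S^{r-1}$, and identify $\mathbb R^{rd}$ with the $r\times d$ matrices. Let $Z$ range over three vectors: one with law $\mu$, one with law $\nu$, and $G/2$. For $a\in\mathcal A$, the random matrix $aZ^\top$ is $1$-sub-Gaussian, because $\langle\Theta,aZ^\top\rangle=\langle\Theta^\top a,Z\rangle$.

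Apply Theorem 2 at accuracy $\delta$ to these $3|\mathcal A|$ laws, with $u=V/\sqrt r$ for an optimal $V$. Multiply the draws by $\sqrt r$. By (4), with probability at least $0.98$, a list of polynomial size $N$ contains a matrix $\Theta$ such that the laws of $\langle a,\Theta Z\rangle$ and $\langle a,VZ\rangle$ are within $2\sqrt r\,\delta$ in $\mathrm W_1$, for all $a\in\mathcal A$ and all three $Z$.

The laws of $\Theta Z$ and $VZ$ are $\sqrt r$-sub-Gaussian on $\mathbb R^r$. This set of laws does not depend on $d$ and is compact for every Wasserstein distance of finite order. By compactness and the Cramér–Wold theorem, their distance in $\mathrm W_{\max(p,2)}$ tends to zero with $\delta$, uniformly in $d,\mu,\nu$.

The case $Z=G/2$ shows that $\Theta\Theta^\top\to I_r$. So for a sufficiently small $\delta=\delta(p,r,\varepsilon)$, the matrix $(\Theta\Theta^\top)^{-1/2}\Theta$ has orthonormal rows and is $\varepsilon/2$-optimal.

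Orthonormalize every full-rank candidate in this way. For each one, a number of fresh samples depending only on $(p,r,\varepsilon)$ estimates its objective within $\varepsilon/4$ with probability $3/4$ (Fournier & Guillin, 2015). Taking medians of $C\log N$ repetitions makes all estimates accurate with probability $0.99$. We return the best candidate. ∎

### A2.6. Proof of Theorem 4

For a Hermitian matrix $M$ on $\mathbb C^s\otimes\mathbb C^s$ with $0\preceq M\preceq I$, let
$$h_{\rm Sep}(M)=\max_{\|a\|=\|b\|=1}\langle a\otimes b,M(a\otimes b)\rangle .$$
We use the two-prover protocol for 3-SAT of Harrow & Montanaro (2013), with their soundness amplification. It maps a formula with $\ell$ clauses, in time $\exp(\sqrt\ell\,\mathrm{polylog}\,\ell)$, to such a matrix with $\log s\le\sqrt\ell\,\mathrm{polylog}\,\ell$. If the formula is satisfiable, then $h_{\rm Sep}(M)=1$. Otherwise, $h_{\rm Sep}(M)\le10^{-4}$. Barak et al. (2012) used the same starting point for hypercontractive norms.

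Identify $\mathbb C^{s^2}$ with $\mathbb R^d$, where $d=2s^2$. Let $g,g'\in\mathbb C^s$ and $g''\in\mathbb C^{s^2}$ be independent standard complex Gaussian vectors. Define
$$\mu=\operatorname{Law}\big(\sqrt2\,M^{1/2}(g\otimes g')\big),\qquad\nu=\operatorname{Law}\big(\sqrt2\,M^{1/2}g''\big).$$
Both measures can be sampled in time polynomial in $d$.

For a unit $\theta$, let $\beta_1\ge\beta_2\ge\cdots$ be the singular values of $M^{1/2}\theta$, viewed as an $s\times s$ matrix. Then
$$v:=\sum_i\beta_i^2\le1,\qquad\beta_1=\max_{\|a\|=\|b\|=1}|\langle\theta,M^{1/2}(a\otimes b)\rangle|\le\sqrt{h_{\rm Sep}(M)}.$$
Let $\zeta$ be a real standard Gaussian variable, and let $S=\sum_i\beta_i^2E_i$, where the $E_i$ are standard exponential variables, all independent. Conditioning on $g'$ shows that $\theta_\sharp\mu$ is the law of $\sqrt S\,\zeta$, while $\theta_\sharp\nu$ is the law of $\sqrt v\,\zeta$. In particular, $\mu$ and $\nu$ have the same mean and covariance.

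For $j\ge2$, Jensen's inequality gives $v^{j/2}\le\mathbb ES^{j/2}\le\mathbb EE_1^{j/2}$. The variable $\sqrt{E_1}\,\zeta$ has the Laplace law of variance one, with absolute moments $j!\,2^{-j/2}$. Both measures therefore satisfy the $(1,1)$-Bernstein condition.

If the formula is unsatisfiable, then every $\theta$ with $v>0$ satisfies
$$\mathrm W_1(\theta_\sharp\mu,\theta_\sharp\nu)\le\mathbb E|\sqrt S-\sqrt v|\le\sqrt{\operatorname{Var}(S)/v}\le\beta_1\le0.01,$$
and the distance is zero when $v=0$.

If the formula is satisfiable, then $M$ fixes some unit vector $\theta=a\otimes b$. For this slice, $S=E_1$ and $v=1$. Testing against $x\mapsto|x|$ gives
$$\mathrm{maxSW}_1(\mu,\nu)\ge\sqrt{2/\pi}-1/\sqrt2>0.09 .$$

An algorithm as in the statement would thus output $\hat\rho$ with $\mathrm{SW}_1(\mu,\nu;\hat\rho)>0.04$ in the satisfiable case, whereas this quantity is at most $0.01$ otherwise. The projections have uniformly bounded third moments. Hence a constant number of fresh samples estimates it within $0.01$ with probability $0.99$ (Fournier & Guillin, 2015).

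This decides 3-SAT with bounded error in time $\exp(\ell^{1-\alpha/2}\,\mathrm{polylog}\,\ell)=2^{o(\ell)}$, contradicting the hypothesis. ∎
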